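# On the Distribution of AoI for Single-Server Systems: Short Proofs of the Sample-Path Formula and the GI/GI/1/1 Expression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Champati, Al-Zubaidy and Gross showed that, for a stationary and ergodic Age of Information (AoI) process, the probability of exceeding an age limit equals the long-run time average of an explicit sum over the AoI peaks. We prove this theorem, under the same hypotheses, from one deterministic inequality and the ergodic theorem. The inequality replaces the original case analysis. It also accounts for the last, unfinished update cycle without any assumption on the update rate. We then prove their exact expression for the GI/GI/1/1 system, with positive and finite mean inter-arrival and service times, by comparing two time windows. This second proof needs no ergodic theorem, no Palm calculus, and no limit theorem for dependent sequences. It gives the time-averaged violation probability from any initial state, and hence the steady-state violation probability whenever that exists.

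## I. Introduction

A controller that acts on remotely sensed data needs that data to be recent. Age of Information (AoI) measures this by the age of the newest status update delivered so far [1]. When the application has a deadline, the quantity of interest is the *violation probability*, which is the probability that AoI exceeds an *age limit* $d$.

Champati, Al-Zubaidy and Gross [2] expressed this probability through $g(k)$, the time spent above $d$ between two successive AoI peaks. Their main theorem [2, Theorem 1] applies to any single-source, single-server system whose AoI process is stationary and ergodic. Its proof computes $g(k)$ by cases, applies Birkhoff's theorem, and asserts without argument that the time after the last peak contributes negligibly. To evaluate the resulting limit for the GI/GI/1/1 system [2, Theorem 4], they introduce "structurally i.i.d." sequences and prove a strong law and a renewal-reward theorem for them.

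Two other approaches are close. Inoue, Masuyama, Takine and Tanaka [3] derive a sample-path formula by changing variables from time to age in each cycle. They control the last cycle by assuming that updates have a positive and finite long-run rate. Kesidis, Konstantopoulos and Zazanis [4] apply Palm inversion to stationary bufferless systems, and show that AoI in GI/GI/1/1 is distributed as a sum of two independent variables. Formulas of these two kinds remain the starting point of later analyses, such as [5] and [6].

This paper contributes proofs of known formulas.

- We prove [2, Theorem 1] in full by placing the sum of the $g(k)$ between two occupation times of the AoI process. No cases, update rate or moment conditions are involved. As in [2], the probabilistic input is the ergodic theorem. We show that the statement itself implies the ergodic theorem for binary sequences, and the Appendix proves the version we use.
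- We prove [2, Theorem 4] without passing through that theorem. The argument uses linearity of expectation and the law of large numbers for i.i.d. variables, so dependence among the $g(k)$ plays no role. Stationarity and ergodicity are not needed.

Several ingredients are borrowed. The change of variables appears in [3]. The fact that one cycle spends at most $c-d$ time units at ages in $(d,c]$ is used by Li, İnce and Uysal [7] to bound occupation times by delivery counts. We apply it to the unfinished cycle only. Comparing a sum over customers with an integral over time is the classical idea behind $H=\lambda G$ [8].

Section II fixes notation. Section III proves the general results, Section IV treats GI/GI/1/1, and Section V concludes.

## II. Notation and Definitions

We follow the notation of [2]. An *information update packet* is one whose departure lowers AoI. The $k$th such packet to depart after time $0$ arrives at $T_A(k)$ and departs at $T_D(k)$. The number $M(T)$ of these departures in $(0,T]$ is finite for every $T$, and so is the initial age $\Delta(0)$.

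Put $T_D(0)=0$ and $T_A(0)=-\Delta(0)$. *Cycle* $k$ is the interval $[T_D(k-1),T_D(k))$, on which AoI is
$$
\Delta(t)=t-T_A(k-1).
$$
Cycles of length zero may be allowed, since they contribute nothing below. The $k$th peak is $A^{\rm peak}(k)=T_D(k)-T_A(k-1)$. For $d\ge0$, define
$$
g(k)=\min\left\{(A^{\rm peak}(k)-d)^+,\;T_D(k)-T_D(k-1)\right\}, \tag{1}
$$
where $x^+=\max(x,0)$.

The violation probability is $\mathbb P(\Delta>d)=\lim_{t\to\infty}\mathbb P(\Delta(t)>d)$, when this limit exists. For a stationary process it equals $\mathbb P(\Delta(0)>d)$. We also use the time average
$$
\bar P(T)=\frac1T\int_0^T\mathbb P(\Delta(t)>d)\,dt,
$$
which converges to $\mathbb P(\Delta>d)$ whenever the latter exists.

A stationary process is *ergodic* if every event invariant under all time shifts has probability $0$ or $1$. For such a process and any bounded Borel function $\varphi$, Birkhoff's theorem states that
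$$
\lim_{T\to\infty}\frac1T\int_0^T\varphi(\Delta(t))\,dt=\mathbb E[\varphi(\Delta(0))]\quad\text{a.s.} \tag{2}
$$

## III. General Results for the Violation Probability

This section places no restriction on the scheduling policy or on the dependence among arrival and service times.

### A. AoI: The Sample-Path Formula

The idea is to discard very large ages from the lower bound. The unfinished cycle then costs only a constant, however long it is.

**Lemma 1.** *On every sample path, $g(k)$ is the time in cycle $k$ during which $\Delta(t)>d$. Moreover, for all $c>d\ge 0$ and $T>0$,*
$$
\int_0^T\mathbf 1\{d<\Delta(t)\le c\}\,dt-(c-d)\;\le\;\sum_{k=1}^{M(T)}g(k)\;\le\;\int_0^T\mathbf 1\{\Delta(t)>d\}\,dt. \tag{3}
$$

*Proof.* In cycle $k$, the age sweeps at unit speed through an interval of length $T_D(k)-T_D(k-1)$ with right endpoint $A^{\rm peak}(k)$. The part of this interval above $d$ has length (1), which proves the first claim.

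The sum in (3) is therefore the time spent above $d$ in $[0,\tau]$, where $\tau=T_D(M(T))\le T$. This gives the upper bound. On $[\tau,T]$ the age has slope one, so it spends at most $c-d$ time units in $(d,c]$. This gives the lower bound. ∎

**Theorem 1** ([2, Theorem 1]). *If the AoI process is stationary and ergodic, then for every $d\ge0$,*
$$
\mathbb P(\Delta>d)=\lim_{T\to\infty}\frac1T\sum_{k=1}^{M(T)}g(k)\quad\text{a.s.}
$$

*Proof.* Divide (3) by $T$ and apply (2) to both integrals. Almost surely, for every integer $c>d$, all limit points of $\frac1T\sum_{k\le M(T)}g(k)$ lie between $\mathbb P(d<\Delta(0)\le c)$ and $\mathbb P(\Delta(0)>d)$. Let $c\to\infty$. ∎

***Remark 1.*** The unfinished cycle does require an argument. Suppose that updates with zero delay depart at times $2,4,8,\dots$. The fraction of time above $d$ tends to $1$, but $\frac1T\sum_{k\le M(T)}g(k)$ has lower limit $1/2$.

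***Remark 2.*** Any proof of Theorem 1 must use or establish an ergodic theorem. Let $(\xi_n)_{n\in\mathbb Z}$ be a stationary ergodic sequence with values in $\{0,1\}$, and let $U$ be an independent uniform variable on $[0,1)$. Let packet $n$ arrive at $n+U$ and have service time $(1+\xi_n)/4$. The resulting AoI process is stationary and ergodic. For $d=5/4$, the full cycle ended by packet $n$ contributes $\xi_n/4$, and $\mathbb P(\Delta>d)=\mathbb E[\xi_1]/4$. Theorem 1 then says that $\frac1n\sum_{j=1}^n\xi_j\to\mathbb E[\xi_1]$ almost surely.

### B. Expression in Terms of the Departure Rate

Computing the violation probability does not require almost sure convergence. It is enough to take the expectation of a sum over a fixed number of cycles.

**Theorem 2.** *Suppose that all $T_D(k)$ are almost surely finite. Suppose also that there are an integer $m\ge0$ and a constant $\nu\in(0,\infty)$ such that*

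1. *$L_n=T_D(m+n)-T_D(m)$ satisfies $\mathbb E|L_n-n/\nu|=o(n)$, and*
2. *$\mathbb E[g(k)]$ has the same value for all $k>m$.*

*Then $\lim_{T\to\infty}\bar P(T)=\nu\,\mathbb E[g(k)]$ for $k>m$.*

*Proof.* Let $T=n/\nu$. By Lemma 1, $\sum_{k=m+1}^{m+n}g(k)$ is the time spent above $d$ in the window of length $L_n$ that starts at $T_D(m)$. Changing the window's length to $T$ changes this time by at most $|L_n-T|$. Sliding the window back to $[0,T]$ changes it by at most $\min\{T_D(m),T\}$. Hence
$$
\left|\int_0^T\mathbf 1\{\Delta(t)>d\}\,dt-\sum_{k=m+1}^{m+n}g(k)\right|\le|L_n-T|+\min\{T_D(m),T\}.
$$
Taking expectations and dividing by $T$ gives
$$
\left|\bar P(T)-\nu\,\mathbb E[g(k)]\right|\le\frac{\mathbb E|L_n-T|}{T}+\mathbb E\left[\min\left\{\frac{T_D(m)}{T},1\right\}\right].
$$
As $n\to\infty$, the first term vanishes by hypothesis and the second by bounded convergence. Finally, $T\bar P(T)$ varies by at most $1/\nu$ between consecutive multiples of $1/\nu$, so the limit holds along all real $T$. ∎

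## IV. The GI/GI/1/1 System

In this system, a packet that finds the server busy is discarded and every other packet is served at once. A packet arriving exactly at a departure instant is served. The inter-arrival times are i.i.d. copies of $Z$, the service times are i.i.d. copies of $X$, and the two sequences are independent.

The state at time $0$ consists of the age and the elapsed and residual times. It may have any law, provided these quantities are finite and independent of the later inter-arrival and service times. This includes the stationary system.

We index all departures after time $0$ by $k$. Let $X_k$ be the service time of packet $k$, and let $I_k$ be the idle time just before it. For $k\ge3$,
$$
T_D(k)-T_D(k-1)=I_k+X_k,\qquad A^{\rm peak}(k)=X_{k-1}+I_k+X_k. \tag{4}
$$
The restriction $k\ge3$ removes the influence of the initial state.

**Theorem 3** (cf. [2, Theorem 4]). *Consider a GI/GI/1/1 system with $\mathbb E[Z]=1/\lambda$ and $\mathbb E[X]=1/\mu$, both in $(0,\infty)$. For every $d\ge0$ and $k\ge3$,*
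$$
\lim_{T\to\infty}\bar P(T)=\nu\,\mathbb E\left[\min\{(X_{k-1}+I_k+X_k-d)^+,\;X_k+I_k\}\right],
$$
*where $\nu=1/(\mathbb E[X_k]+\mathbb E[I_k])$. In particular, this is the value of $\mathbb P(\Delta>d)$ whenever that probability exists.*

*Proof.* Put $C_k=T_A(k)-T_A(k-1)=X_{k-1}+I_k$. This is the sum of the first $N$ inter-arrival times after packet $k-1$, where $N\ge1$ is the first index at which the sum reaches $X_{k-1}$. Each accepted packet starts with unused inter-arrival and service times, so the pairs $(X_{k-1},I_k)$, $k\ge3$, are i.i.d.

To see that $\mathbb E[I_k]$ is finite, choose $a>0$ with $p=\mathbb P(Z\ge a)>0$. The sum has reached $X_{k-1}$ once $\lfloor X_{k-1}/a\rfloor+1$ of its terms are at least $a$. Thus $\mathbb E[N]\le(1+\mathbb E[X]/a)/p$, and Wald's identity gives $\mathbb E[C_k]=\mathbb E[N]\,\mathbb E[Z]<\infty$.

Now apply Theorem 2 with $m=2$. By (4),
$$
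L_n=\sum_{k=3}^{n+2}X_k+\sum_{k=3}^{n+2}I_k .
$$
The $L^1$ law of large numbers, applied to each of these two i.i.d. sums, gives the first hypothesis. The triples $(X_{k-1},I_k,X_k)$, $k\ge3$, have a common law, which gives the second. Substituting (4) in (1) yields the stated expression. ∎

### A. Exact Expressions

The expectation in Theorem 3 reduces to a single integral. Let $C$ have the common law of the $C_k$, $k\ge3$, so that $\nu=1/\mathbb E[C]$.

**Corollary 1.** *Under the hypotheses of Theorem 3,*
$$
\mathbb E[g(k)]=\int_0^\infty\mathbb P(C>u)\,\mathbb P(X>d-u)\,du. \tag{5}
$$

*Proof.* In cycle $k$ the age runs from $X_{k-1}$ to $C_k+X_k$, so
$$
g(k)=(C_k+X_k-d)^+-(X_{k-1}-d)^+.
$$
Replacing $X_{k-1}$ by $X_k$ in the last term preserves the expectation. The difference then becomes $\int_0^{C_k}\mathbf 1\{u+X_k>d\}\,du$. Since $X_k$ is independent of $C_k$, (5) follows. ∎

With Theorem 3, equation (5) recovers the decomposition in [4, Theorem 6]. The same exchange of service times underlies the mean-age calculation of Soysal and Ulukus [9].

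For D/GI/1/1 with $X>0$ almost surely, we have $C=\lceil\lambda X\rceil/\lambda$. For M/GI/1/1, we have $C=X+I$, where $I\sim\mathrm{Exp}(\lambda)$ is independent of $X$. These give the expressions in [2, Theorems 5 and 6]. With periodic arrivals, $\mathbb P(\Delta(t)>d)$ need not converge, and the expression then refers to the time average or to the stationary system.

For example, consider D/M/1/1, and put $q=e^{-\mu/\lambda}$ and $j=\lfloor\lambda d\rfloor$. Then $\mathbb P(C>u)=q^{\lfloor\lambda u\rfloor}$ and $\nu=\lambda(1-q)$. Splitting (5) at $j/\lambda$, $d$ and $(j+1)/\lambda$ gives
$$
\mathbb E[g(k)]=\frac{j\,e^{-\mu d}(e^{\mu/\lambda}-1)}{\mu}+\frac{q^j-e^{-\mu d}}{\mu}+q^j\left(\frac{j+1}{\lambda}-d\right)+\frac{q^{j+1}}{\lambda(1-q)}.
$$
This agrees with [2, Corollary 2], which is obtained there by a long computation of double integrals.

### B. Upper Bound

Let $\check Z_k$ be the time between the arrival of packet $k$ and the preceding arrival, whether that arrival was served or discarded. Then $I_k\le\check Z_k$, and the minimum in Theorem 3 is nondecreasing in $I_k$. Under the hypotheses of that theorem, for any $\hat\nu\ge\nu$,
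$$
\lim_{T\to\infty}\bar P(T)\le\hat\nu\,\mathbb E\left[\min\{(X_{k-1}+\check Z_k+X_k-d)^+,\;X_k+\check Z_k\}\right].
$$
This is the bound of [2, Theorem 7]. The expectation uses the actual joint law of the three variables. Because $\check Z_k$ covers a departure instant, it need not be distributed as $Z$.

## V. Conclusion

For a stationary and ergodic AoI process, the characterization of [2] follows by applying the ergodic theorem to the two sides of (3). For GI/GI/1/1 with positive and finite means, the exact expression follows separately, by comparing $n$ cycles with a time window of length $n/\nu$. We have not treated the GI/GI/1/2* bounds or the worst-case guarantees of [2].

## Appendix: Proof of (2)

For completeness we give the classical argument of Garsia [10], in the form familiar from Loynes's construction [11].

Fix $a>\mathbb E[\varphi(\Delta(0))]$ and let $S(t)=\int_0^t(\varphi(\Delta(u))-a)\,du$, so that $\mathbb E[S(1)]<0$. The event $\{\sup_t S(t)=\infty\}$ is invariant under all time shifts, so it has probability $0$ or $1$. Suppose it has probability $1$, and put
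$$
V_n=\max_{0\le j\le n}S(j),\qquad V_n'=\max_{0\le j\le n}\big(S(j+1)-S(1)\big).
$$
Then $V_{n+1}=\max\{0,S(1)+V_n'\}$. Since $S$ is Lipschitz, $V_n'\to\infty$ almost surely. By stationarity, $\mathbb E[V_n']=\mathbb E[V_n]\le\mathbb E[V_{n+1}]$. Therefore
$$
0\le\mathbb E[V_{n+1}-V_n']=\mathbb E\left[\max\{-V_n',S(1)\}\right]\longrightarrow\mathbb E[S(1)]<0,
$$
where the convergence is dominated by $|S(1)|$. This is a contradiction.

Hence $\sup_tS(t)<\infty$ almost surely, and the upper limit of the time average in (2) is at most $a$. Let $a$ decrease to $\mathbb E[\varphi(\Delta(0))]$ along a sequence, and then repeat the argument for $-\varphi$. ∎

## References

[1] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[2] J. P. Champati, H. Al-Zubaidy and J. Gross, "On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds," arXiv:1905.04068, 2019. Theorem numbers refer to this version.

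[3] Y. Inoue, H. Masuyama, T. Takine and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," arXiv:1804.06139, 2018.

[4] G. Kesidis, T. Konstantopoulos and M. A. Zazanis, "The distribution of age-of-information performance measures for message processing systems," arXiv:1904.05924, 2019.

[5] A. Rizk and J.-Y. Le Boudec, "A Palm calculus approach to the distribution of the age of information," arXiv:2204.04643, 2022.

[6] D. Cao, "A recursive characterization of age of information in G/G/1/C queues," arXiv:2612.28057, 2026.

[7] A. Li, Y. İnce and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[8] D. P. Heyman and S. Stidham, Jr., "The relation between customer and time averages in queues," *Operations Research*, vol. 28, pp. 983–994, 1980.

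[9] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," arXiv:1905.13743, 2019.

[10] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *J. Math. Mech.*, vol. 14, pp. 381–382, 1965.

[11] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, pp. 497–520, 1962.
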